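\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\let\phi=\varphi
\let\eps=\varepsilon

\begin{document}

\begin{center}
{\sc \Large Sparse regression with heavy-tailed predictors under a Gaussian copula: faster minimax rates and application to artificial instruments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study how the laws of the predictors affect estimation and selection in a linear model with $p$ predictors, at most $S$ of them active, and $n\gtrsim S\log(ep/S)$ observations. The predictors have arbitrary unknown marginal laws and are linked by an unknown Gaussian copula with bounded condition number. The noise is independent of them and is only described by a high quantile $\sigma$. No moment is assumed. We give a procedure, called LASH, which uses polynomially many arithmetic operations and satisfies, with high probability,
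$$\sum_j D_j\big((\widehat\beta_j-\beta_j)/\sigma\big)\lesssim \frac{S\log(ep/S)}{n},$$
where $D_j$ is the truncated second moment function of the $j$th symmetrized predictor. This rate is minimax over the noise class under a tail condition which covers finite variance and power tails. For tails of index $\alpha<2$, the minimax $\ell_\alpha$ error is thus $\sigma(S\log(ep/S)/n)^{1/\alpha}$, which is faster than the Gaussian rate by a power of $n$. Under the same tail condition we find the order of the smallest coefficients that allow almost full selection and, for independent predictors, exact selection. For independent Cauchy predictors the exact selection threshold is $\sigma\log p/n$ instead of $\sigma\sqrt{\log p/n}$.
\end{abstract}

\section{Introduction}

Consider a linear model in which a few relevant predictors have to be found in a very long list of candidates. When the list is collected without prior screening, as in empirical studies of economic growth, its members have no reason to share a distribution, and some of them may have very heavy tails.

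Mougeot, Picard and Tribouley (2011) examined this situation experimentally. They added to the Boston Housing data $2100$ artificial `instruments' drawn in equal numbers from seven laws: normal, lognormal, Bernoulli, uniform, exponential, Student and Cauchy. The coherence of the resulting design was $0.98$, far outside the range of their theory. Their thresholding procedure LOLA made few errors, but half of the artificial variables that it selected were Cauchy. They reported that heavy tails act much like dependence between the predictors. This raises the question that we address here. How does the law of a predictor determine the accuracy with which its coefficient can be estimated, and the size at which it can be selected?

We show that the answer is given by a single function. If $X^\circ_{1j}$ and $X^\circ_{2j}$ are two independent draws of the $j$th predictor, put
$$D_j(a)=\E\min\big\{1,\;a^2(X^\circ_{2j}-X^\circ_{1j})^2\big\}.$$
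For Gaussian designs, the minimax squared error is of order $\sigma^2S\log(ep/S)/n$, and exact selection requires $\beta_j^2\gtrsim\sigma^2\log p/n$; see Raskutti, Wainwright and Yu (2011) and Ndaoud and Tsybakov (2020). Our results say that these statements remain true when the square $a^2$ is replaced by $D_j(a)$. The upper bound for estimation holds for all marginal laws under a well conditioned Gaussian copula. The upper bound for exact selection holds for predictors that are independent of the others. The matching lower bounds hold at constant confidence under a mild tail condition, and at high confidence for every nondegenerate law. Since $D_j(a)$ is of order $|a|$ for a Cauchy variable, heavy tails make the problem easier. The difficulty seen in the experiment comes from the use of normalized correlations.

Let us describe the procedure, which we call LASH, for Leaders And Scale Halving. It measures the residuals by a bounded loss at a scale $\lambda$. It halves $\lambda$ repeatedly and performs two steps at each scale.

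$\bullet$ The first step recruits leaders, one at a time, by univariate robust regressions of the current residual on each predictor.

$\bullet$ The second step is a thresholding step. It keeps the $S$ coefficients that are largest according to an empirical version of $D_j$.

\noindent The procedure finds the noise level by itself. It uses neither the marginal laws nor the correlation matrix, apart from a bound on its conditioning.

\vspace{0.3cm}

Let us now place these results in the literature. Lecu\'e and Mendelson (2017) proved that basis pursuit needs nearly $\log p$ moments to recover all sparse vectors from the optimal number of observations, whereas exhaustive search needs none. Mendelson (2018) showed that normalizing the columns does not remove this obstacle. Efficient methods for heavy-tailed designs are analyzed by Oliveira (2016), Fan, Wang and Zhu (2021), Liu and Novikov (2024) and Zhou, Zhang, Zhang and Wang (2026), among others. These works allow other forms of dependence than ours, but they require more than two moments, and their rates are at best the Gaussian ones. In fixed dimension, it has long been known that regressors with infinite variance speed up M-estimators; see Davis, Knight and Liu (1992) and Davis and Wu (1997). Li and Zhang (2013) use independent stable measurements of very small index for exact sparse recovery. We know of no earlier published minimax theory for sparse regression with predictors of infinite variance. Our design is of the type studied by Liu, Lafferty and Wasserman (2009). In contrast with the copula regression of Cai and Zhang (2018), our response is linear in the observed variables and not in the latent ones, so ranks do not reduce the problem to the Gaussian case.

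The components of LASH are classical. Alternating coordinate updates with pruning is the scheme of sequential sparse matching pursuit, introduced for expander matrices by Berinde and Indyk (2009). The loss is a redescending loss as in Hampel (1974), and decreasing its scale is a form of the graduated non-convexity of Blake and Zisserman (1987). The new point is the analysis. When the error is small, a typical row contains either only small terms, on which the loss is quadratic, or one isolated large term. A short coordinate step reduces the first kind of contribution and a full step removes the second. We prove that one of the two always makes progress, uniformly over the marginal laws and down to the statistical precision.

The plan of the paper is the following. Section~\ref{sec:algo} gives the procedure, the assumptions and the upper bound. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:instr} treats exact selection and returns to the artificial instruments. The proofs are in Section~\ref{sec:proofs}.

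\section{LASH and theoretical properties}\label{sec:algo}

\subsection{LASH Procedure}

We observe $2n$ pairs $(X_i^\circ,Y_i^\circ)\in\R^p\times\R$ and work with the differences
$$X_i=X^\circ_{2i}-X^\circ_{2i-1},\qquad Y_i=Y^\circ_{2i}-Y^\circ_{2i-1},\qquad i=1,\ldots,n.$$
This removes the intercept and makes the rows symmetric. We write $P_n$ for the average over $i=1,\ldots,n$.

\begin{center}
\begin{tabular}{|l|ll|}\hline
$(\widehat\beta,\widehat\lambda)\leftarrow$ {\bf LASH}$(X,Y,S,\lambda_{\min})$ & {\bf Input:} & data $X,Y$, sparsity bound $S$,\\
&& numerical precision $\lambda_{\min}>0$\\
& {\bf Output:} & coefficients $\widehat\beta$, scale $\widehat\lambda$\\ \hline
\end{tabular}
\end{center}

Put $\phi(u)=\min(u^2,1)$ and
$$\rho(u)=\begin{cases}u^2,&|u|\le3,\\ 18-(6-|u|)^2,&3\le|u|\le6,\\ 18,&|u|\ge6.\end{cases}$$
Define
$$L_\lambda(b)=\frac1n\sum_{i=1}^n\rho\Big(\frac{Y_i-X_ib}{\lambda}\Big),\qquad \widehat D_j(a)=\frac1n\sum_{i=1}^n\phi(aX_{ij}).$$
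The procedure involves an integer $M$ and a number $\nu_1>0$. They are fixed in Section~\ref{sec:thm1} and depend only on the constant $\kappa$ of the design condition below. A {\it sweep} at scale $\lambda$ transforms a vector $b$ as follows.
\begin{itemize}
\item {\bf Leaders.} Repeat $MS$ times: replace $b$ by a minimizer of $L_\lambda$ among the vectors that differ from $b$ in at most one coordinate.
\item {\bf Thresholding.} Keep $S$ coordinates with the largest values of $\widehat D_j(b_j/\lambda)$ and set the others to zero.
\end{itemize}
LASH starts from $b=0$ and $\lambda=\lambda_0:=\|Y\|_1+\lambda_{\min}$. As long as $L_\lambda(b)\le\nu_1$ and $\lambda>\lambda_{\min}$, it divides $\lambda$ by two and performs one sweep at the new scale. It returns the final pair $(b,\lambda)$.

Along one coordinate, $L_\lambda$ is piecewise quadratic with at most $4n$ breakpoints, so it is minimized exactly by sorting them. A sweep therefore costs $O(MSpn\log n)$ arithmetic operations and comparisons. There are at most $\lceil\log_2(1+\|Y\|_1/\lambda_{\min})\rceil$ sweeps.

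\subsection{Model assumptions and selection criteria}

The model is
$$Y_i^\circ=\beta_0+X_i^\circ\beta+\eps_i+o_i,\qquad i=1,\ldots,2n,$$
with an unknown intercept $\beta_0$. We assume the following.
\begin{itemize}
\item {\bf Design Condition:} $X^\circ_{ij}=f_j(G_{ij})$, where $f_1,\ldots,f_p$ are arbitrary Borel functions and the vectors $G_i$ are independent $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
\item {\bf Sparsity Condition:} $\beta$ is $S$-sparse, that is, it has at most $S$ nonzero coordinates, where $1\le S\le p$.
\item {\bf Noise Condition:} the vector $\eps$ is independent of the design and otherwise arbitrary. The vector of outliers $o$ has at most $q$ nonzero entries and may depend on everything.
\end{itemize}
The case $\kappa=1$ contains all designs with independent predictors. Taking $f_j(u)=u$ gives the well conditioned Gaussian designs.

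We measure errors by the {\it energy}
$$\cE(\delta)=\sum_{j=1}^pD_j(\delta_j),\qquad D_j(a)=\E\,\phi(aX_{1j}),$$
and we put $\widehat\cE(\delta)=\sum_j\widehat D_j(\delta_j)$. Each $D_j$ is even, continuous and nondecreasing on $[0,\infty)$, and $D_j(ta)\le t^2D_j(a)$ for $t\ge1$. By Minkowski's inequality, $\sqrt{\cE}$ and $\widehat\cE^{\,1/2}$ are subadditive.

A coefficient is called {\it $\mu$-significant} at noise level $\sigma$ if $D_j(\beta_j/\sigma)\ge\mu$. Let $\cI$ be the support of $\beta$. For a selected set $\widehat\cI$, the numbers of false positives and false negatives are $FP=\#(\widehat\cI\setminus\cI)$ and $FN=\#(\cI\setminus\widehat\cI)$.

\subsection{Performances}

\begin{theorem}\label{thm:upper}
Assume the design, sparsity and noise conditions. There are constants $c,C>0$, depending only on $\kappa$, with the following property. Let $x\ge1$ and suppose that
\begin{equation}\label{eq:size}
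S\log(ep/S)+x+q\le cn .
\end{equation}
Then, with probability at least $1-e^{-x}$, the output of LASH satisfies
\begin{equation}\label{eq:main}
\cE\Big(\frac{\widehat\beta-\beta}{\sigma}\Big)\le C\,\frac{S\log(ep/S)+x+q}{n}
\end{equation}
simultaneously for all $S$-sparse $\beta$, all $o$ with at most $q$ nonzero entries, and all $\sigma$ such that
\begin{equation}\label{eq:noise}
\sigma\ge\lambda_{\min}\quad\mbox{and}\quad\#\{i:\ |\eps_i|>\sigma\}\le cn .
\end{equation}
\end{theorem}

The constants do not depend on the marginal laws. If the $\eps_i$ are independent and $P(|\eps_i|>\sigma)\le c/4$, Chernoff's bound gives the second part of (\ref{eq:noise}) with probability at least $1-e^{-cn/6}$.

Theorem~\ref{thm:upper} follows from the next proposition, which plays the role of a restricted isometry property. It says that the excess loss is equivalent to the energy, and that coordinate moves can decrease it until the statistical precision is reached. We write $\delta^{j,\theta}$ for the vector obtained from $\delta$ by multiplying $\delta_j$ by $1-\theta$.

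\begin{proposition}\label{prop:key}
Assume the design condition. There are constants $A\ge1$ and $r_0,\nu_0\in(0,1]$, depending only on $\kappa$, with the following property. Let $w\in\R^n$ be a random vector independent of $X$. Let $1\le m\le p$, $x\ge1$, $q\ge0$ and
$$\zeta=A\,\frac{m\log(ep/m)+x+q}{n}.$$
With probability at least $1-e^{-x}$, the statements below hold for every $\xi$ that differs from $w$ in at most $q$ entries, every $\lambda>0$ with $P_n\rho(\xi/\lambda)\le\nu_0$, and every $m$-sparse $\delta$. Put $F(\delta)=P_n[\rho(\xi/\lambda+X\delta)-\rho(\xi/\lambda)]$.
\begin{itemize}
\item {\bf Lower bounds:}
\begin{equation}\label{eq:low}
F(\delta)\ge A^{-1}\min(\cE(\delta),r_0)-\zeta,\qquad \widehat\cE(\delta)\ge\tfrac12\min(\cE(\delta),r_0)-\zeta .
\end{equation}
\item {\bf Upper bounds:} if $\cE(\delta)\le r_0$,
\begin{equation}\label{eq:up}
F(\delta)\le A\,\cE(\delta)+\zeta,\qquad\widehat\cE(\delta)\le2\,\cE(\delta)+\zeta .
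\end{equation}
\item {\bf Descent:} if $\cE(\delta)\le r_0$,
\begin{equation}\label{eq:desc}
\max_{\theta\in\{1/\kappa,\,1\}}\ \sum_{j:\,\delta_j\ne0}\big[F(\delta)-F(\delta^{j,\theta})\big]\ge A^{-1}\cE(\delta)-\zeta .
\end{equation}
\end{itemize}
\end{proposition}

Let $\widehat\cI$ be the support of $\widehat\beta$. Each $\mu$-significant coefficient outside $\widehat\cI$ contributes at least $\mu$ to the left side of (\ref{eq:main}), and $\#\widehat\cI\le S$. This gives the following selection result.

\begin{corollary}\label{cor:sel}
In the setting of Theorem~\ref{thm:upper}, suppose that $\beta$ has exactly $S$ nonzero coefficients and that all of them are $\mu$-significant. Then, on the event of the theorem,
$$FP\le FN\le C\,\frac{S\log(ep/S)+x+q}{n\mu}.$$
\end{corollary}

When $x+q\le S\log(ep/S)$, the proportion of errors is therefore small as soon as $\mu$ is a large multiple of $\log(ep/S)/n$.

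\section{Lower bounds and minimax rates}\label{sec:lower}

In this section $q=0$, the design condition holds, and estimators may use all $2n$ observations, the law of the design and the law of the noise. For one of the two bounds we need an additional assumption.
\begin{itemize}
\item {\bf Tail Condition:} no predictor is almost surely constant, and there is $L\ge1$ such that, for all $j$,
$$\E\log(1+a^2X_{1j}^2)\le L\,D_j(a)\quad\mbox{whenever}\quad D_j(a)\le1/L .$$
\end{itemize}

\begin{theorem}\label{thm:lower}
{\rm(i)} Let the $\eps_i$ be independent $N(0,\sigma^2)$. Suppose that $0<x/(8n)<\min\{1/2,P(X_{1j}\ne0)\}$ for some $j$. Then, for every estimator $\widehat\beta$, there are an intercept and a $1$-sparse $\beta$ for which
$$P\Big(\cE\Big(\frac{\widehat\beta-\beta}{\sigma}\Big)\ge\frac{x}{32n}\Big)\ge\frac{e^{-x}}4 .$$

{\rm(ii)} Assume the tail condition, and let the $\eps_i/\sigma$ be independent standard Cauchy variables. There is $c'>0$, depending only on $\kappa$ and $L$, with the following property. Suppose that $S\le c'p$ and $\log(ep/S)\le n$, and put $\mu=c'\log(ep/S)/n$. Then every estimator and every selection rule satisfy
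$$\sup P\Big(\cE\Big(\frac{\widehat\beta-\beta}{\sigma}\Big)\ge\frac{S\mu}{8}\Big)\ge\frac12,\qquad \sup P\Big(FP+FN>\frac S4\Big)\ge\frac12 .$$
The suprema are over the intercept and over the vectors $\beta$ with exactly $S$ nonzero coefficients, all of them $\mu$-significant.
\end{theorem}

For $q=0$, part (i) shows that (\ref{eq:main}) has the optimal order for every nondegenerate design when $x\ge S\log(ep/S)$, in the stated range of $x$. Part (ii) shows that, under the tail condition, both (\ref{eq:main}) and the significance level of Corollary~\ref{cor:sel} have the optimal order already at constant confidence.

Let us compute some examples. If $X_{1j}$ has finite variance $v>0$, then $D_j(a)\sim va^2$ as $a\to0$ and $\E\log(1+a^2X_{1j}^2)\le va^2$. So the tail condition holds for this law. We say that the design has {\it tails of index $\alpha>0$} if $P(|X_{1j}|>t)\asymp t^{-\alpha}$ for $t\ge1$, uniformly in $j$. This is the case for Student marginals with $\alpha$ degrees of freedom and for stable marginals of index $\alpha<2$. The formulas
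$$D_j(a)=\int_0^12u\,P(|aX_{1j}|>u)\,du,\qquad \E\log(1+a^2X_{1j}^2)=\int_0^\infty\frac{2u}{1+u^2}\,P(|aX_{1j}|>u)\,du$$
show that, for $|a|\le1$, the second quantity is at most $D_j(a)+O(|a|^\alpha)$, while $D_j(a)\gtrsim|a|^\alpha$. So the tail condition holds again. They also give $D_j(a)\asymp\min(1,|a|^\alpha)$ if $\alpha<2$, and $D_j(a)\asymp a^2\log(1/|a|)$ for small $a$ if $\alpha=2$.

\begin{corollary}\label{cor:alpha}
Assume the design condition with tails of index $\alpha\in(0,2)$. Suppose that $S/p$ and $S\log(ep/S)/n$ are below a small constant. Consider all $S$-sparse $\beta$, all intercepts, and all i.i.d. noises with $P(|\eps_i|>\sigma)\le c/4$. The minimax rate in probability of $(\sum_j|\widehat\beta_j-\beta_j|^\alpha)^{1/\alpha}$ over this class is
$$\sigma\Big(\frac{S\log(ep/S)}{n}\Big)^{1/\alpha},$$
and LASH with $\lambda_{\min}\le\sigma$ attains it. The constants depend on $\kappa$, $\alpha$ and the constants in the tail bounds.
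\end{corollary}

Indeed, $\cE(\delta)\lesssim\sum_j|\delta_j|^\alpha$ always, and the two quantities are of the same order when $\cE(\delta)$ is small. Moreover, a Cauchy noise whose scale is a small multiple of $\sigma$ belongs to the class. For correlated predictors with Cauchy marginals, the minimax $\ell_1$ error is therefore $\sigma S\log(ep/S)/n$. For Gaussian marginals it is $\sigma S\sqrt{\log(ep/S)/n}$.

\section{LASH properties in an `instrumental' setting}\label{sec:instr}

\subsection{Exact selection}

We call a predictor {\it isolated} if it is independent of the vector of all the other predictors. Artificial instruments are isolated, whatever the dependence between the real variables. We do not need to know which predictors are isolated.

Suppose that $q=0$ and that a second sample of the same size is available, with differences $(X',Y')$ and loss $L'_\lambda$. The two designs are independent with the same law, and the pair of noise vectors is independent of them. Run LASH on the first sample. Let $\widetilde\lambda$ be the first of the scales $\widehat\lambda,2\widehat\lambda,4\widehat\lambda,\ldots$ at which $L'_\lambda(\widehat\beta)\le\nu_1$. Let $\ell_j(a)$ be the value of $L'_{\widetilde\lambda}$ at the vector obtained from $\widehat\beta$ by replacing $\widehat\beta_j$ with $a$. Put
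$$\widetilde\beta_j\in\mathop{\rm Argmin}_a\ \ell_j(a),\qquad \widetilde\cI=\Big\{j:\ \ell_j(0)-\ell_j(\widetilde\beta_j)>A\,\frac{1+x+\log p}{n}\Big\}.$$

\begin{theorem}\label{thm:exact}
Assume the design, sparsity and noise conditions and (\ref{eq:size}), with $q=0$ and a fixed $\beta$. There is $C'$, depending only on $\kappa$, such that the following holds with probability at least $1-3e^{-x}$. Put $\mu=C'(x+\log p)/n$. For every $\sigma$ that satisfies (\ref{eq:noise}) in both samples and every isolated predictor $j$:
\begin{itemize}
\item if $\beta_j=0$, then $j\notin\widetilde\cI$;
\item if $\beta_j$ is $\mu$-significant, then $j\in\widetilde\cI$;
\item $D_j((\widetilde\beta_j-\beta_j)/\sigma)\le\mu$.
\end{itemize}
In particular, $\widetilde\cI=\cI$ if the predictors are independent and all nonzero coefficients are $\mu$-significant.
\end{theorem}

Thus, with high probability, no artificial instrument is selected, whatever its law. Under the tail condition, Theorem~\ref{thm:lower}(ii) with $S=1$ shows that the order $\log p/n$ of $\mu$ cannot be lowered. For independent predictors following the seven laws of the Boston Housing experiment, the thresholds for exact selection are as follows, with $u=\log p/n$ and up to constants depending on the laws.

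\begin{center}
\begin{tabular}{lcc}\hline
Law of the predictor & $D_j(a)$ for small $a$ & Threshold for $|\beta_j|/\sigma$\\ \hline
Normal, lognormal, Bernoulli, uniform, exponential & $a^2$ & $\sqrt u$\\
Student with 2 degrees of freedom & $a^2\log(1/|a|)$ & $\sqrt{u/\log(1/u)}$\\
Cauchy & $|a|$ & $u$\\ \hline
\end{tabular}
\end{center}

\subsection{Conclusion and Comments}

The law that caused the most false detections in the experiment is the one for which the smallest coefficients can be selected. Our results have several limits.

Exact selection at level $\log p/n$ is proved only for isolated predictors. For correlated ones, Corollary~\ref{cor:sel} gives almost full selection at the optimal level, but exact selection only at level $S\log(ep/S)/n$. The lower bound at constant confidence uses Cauchy noise, and we do not claim it for Gaussian noise. The Gaussian copula excludes tail dependence, such as that of a multivariate Student vector. The noise is exogenous, so `instrument' only means an additional candidate regressor. Finally, our constants are very large, and we make no claim about practical performance.

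\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line. The function $\rho$ is even and nondecreasing on $[0,\infty)$. It satisfies $\phi\le\rho\le18\phi$ and $|\rho'|\le6$, and $\rho'$ is $2$-Lipschitz. Since $\rho'(u)/u$ is nonincreasing for $u>0$, we have $\rho(2u)\le4\rho(u)$. We also use
\begin{equation}\label{eq:tri}
\rho(u)\le36\,[\phi(u+v)+\phi(v)].
\end{equation}
For real numbers $z_1,\ldots,z_p$, define
$$U=\sum_jz_j\I\{|z_j|\le1\},\qquad V=\sum_jz_j^2\I\{|z_j|\le1\},\qquad N=\sum_j\I\{|z_j|>1\},$$
$$\Xi=(N+U-1)_++(N-U-1)_++(N+V-1)_+ .$$
We always have $N+|U|\le1+\Xi$. If $N\ge1$, then $\Xi\ge\max(|U|,V,N-1)$. So $\Xi$ measures how far the row is from having either only small terms or one isolated large term. Given $\delta$, we apply these definitions to $z_j=\delta_jX_{ij}$, and we add the row index $i$ when needed. Then $\cE(\delta)=\E(V+N)$ and $\widehat\cE(\delta)=P_n(V+N)$.

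\subsection{Four lemmas}

We use the following case of Theorem 1 of Chen, Dafnis and Paouris (2015). Let $(W_1,\ldots,W_p)$ be a centered Gaussian vector whose blocks $W_j$ are standard Gaussian in $\R^d$ and whose covariance is at most $\kappa I$. Then, for nonnegative Borel functions $h_j$,
\begin{equation}\label{eq:CDP}
\E\prod_jh_j(W_j)\le\prod_j\big(\E\,h_j(W_j)^\kappa\big)^{1/\kappa}.
\end{equation}
This applies when $W_j$ consists of $d$ entries of the $j$th column of $G$, since the covariance is then $\Sigma\otimes I_d$.

\begin{lemma}\label{lem:gauss}
Let $g_j,h_j$ be square integrable functions of $W_j=(G_{1j},G_{2j})$, and let $\gamma=1-1/(2\kappa)$. Then
\begin{equation}\label{eq:var}
\kappa^{-1}\sum_j{\rm Var}(h_j)\le{\rm Var}\Big(\sum_jh_j\Big)\le\kappa\sum_j{\rm Var}(h_j),
\end{equation}
\begin{equation}\label{eq:cov}
\sum_{j\ne l}{\rm Cov}(g_j,g_l)\le4\kappa\sum_j\|g_j\|_{1+\gamma}^2 .
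\end{equation}
\end{lemma}

\begin{proof}
The orthonormal Hermite polynomials $H_v$, $v\in\mathbb N^2$, satisfy $\E H_v(W_j)H_{v'}(W_l)=\Sigma_{jl}^{|v|}\I\{v=v'\}$. Let $\Sigma^{\circ d}$ be the entrywise $d$th power of $\Sigma$, with $d\ge1$. By Schur's product theorem, $(\Sigma-\kappa^{-1}I)\circ\Sigma^{\circ(d-1)}$ and $(\kappa I-\Sigma)\circ\Sigma^{\circ(d-1)}$ are positive semidefinite. Hence the spectrum of $\Sigma^{\circ d}$ lies in $[\kappa^{-1},\kappa]$, which gives the standard bound (\ref{eq:var}).

For $j\ne l$ we have $|\Sigma_{jl}|\le1-1/\kappa\le\gamma$, and $\sum_l\Sigma_{jl}^2\le\kappa$ because $\Sigma^2\preceq\kappa\Sigma$. For $d\ge2$, bounding the operator norm by row sums gives $\|\Sigma^{\circ d}-I\|\le\kappa\gamma^{d-2}\le4\kappa\gamma^d$. For $d=1$, $\|\Sigma-I\|\le\kappa\le4\kappa\gamma$. The left side of (\ref{eq:cov}) is therefore at most $4\kappa\sum_j\sum_v\gamma^{|v|}\langle g_j,H_v\rangle^2$. The hypercontractive inequality of Nelson (1973) states that $\sum_v\gamma^{|v|}\langle g,H_v\rangle^2\le\|g\|^2_{1+\gamma}$, and this concludes the proof.
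\end{proof}

\begin{lemma}\label{lem:pop}
For every $\delta$, $\E U=0$ and $\E U^2\le\kappa\E V$. For every $\eta>0$ there is $r(\eta)\in(0,1]$, depending only on $\eta$ and $\kappa$, such that $\cE(\delta)\le r(\eta)$ implies
$$\E\,\Xi\le\eta\,\cE(\delta),\qquad\E\,\phi(U)\ge\kappa^{-1}\E V-\eta\,\cE(\delta).$$
\end{lemma}

\begin{proof}
The vector $(z_j)$ is symmetric, so $\E U=0$. By (\ref{eq:var}), $\kappa^{-1}\E V\le\E U^2\le\kappa\E V$.

Put $r=\cE(\delta)$. For $0<t\le1$ let $y_j=z_j\I\{|z_j|\le t\}$ and $T=\sum_jy_j$. If $r\le t^2$, symmetry and (\ref{eq:CDP}) give
$$\E\cosh(T/t)\le\prod_j\big(\E\cosh(\kappa y_j/t)\big)^{1/\kappa}\le\exp(Cr/t^2)\le1+Cr/t^2 .$$
Hence $\E T^4\le Ct^2r$. Taking $t=1$ gives $\E U^4\le Cr$.

Now let $t\le1/4$, $g_j=\phi(z_j/t)$ and $Q=\sum_{j\ne l}g_jg_l$. Since $0\le g_j\le1$ and $\sum_j\E g_j\le r/t^2$, inequality (\ref{eq:cov}) gives
\begin{equation}\label{eq:Q}
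\E Q\le(r/t^2)^2+4\kappa\,(r/t^2)^{2/(1+\gamma)} .
\end{equation}
Also $Q\ge(\sum_jg_j)(\sum_jg_j-1)$, so $(\sum_jg_j-1)_+\le Q$. Both $N+V$ and $\#\{j:|z_j|>t\}$ are at most $\sum_jg_j$. It follows that $(N+V-1)_+\le Q$. With $z^*=\max_j|z_j|$, it also follows that
$$N+|U|\le|T|+\sum_{j:\,|z_j|>t}\min(1,|z_j|)\le|T|+\min(1,z^*)+Q .$$
Since $\sqrt t\le1/2$, we deduce
$$(N+|U|-1)_+\le Q+(|T|-\sqrt t)_++\sqrt t\;\I\{z^*>1/2\}.$$
We have $(|T|-\sqrt t)_+\le t^{-3/2}T^4$ and $P(z^*>1/2)\le4r$. Thus $\E\,\Xi\le3\E Q+C\sqrt t\,r$. Both exponents in (\ref{eq:Q}) exceed one. Choosing first $t$ and then $r$ small shows that $\E\,\Xi=o(r)$, uniformly in everything except $\kappa$.

Finally, let $y=(|U|-1)_+\le\Xi$. Then $U^2-\phi(U)=y^2+2y$, and H\"older's inequality gives $\E y^2\le(\E\,\Xi)^{2/3}(\E U^4)^{1/3}=o(r)$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $u,z_1,\ldots,z_p$ be real numbers and $\theta\in(0,1]$. Put $R=u+\sum_jz_j$ and $B=\min(1,|u|)(\phi(U)+N)+\Xi$. With an absolute constant $C$,
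\begin{equation}\label{eq:p1}
\phi(U)+N-CB\le\rho(R)-\rho(u)-\rho'(u)U\le C(\phi(U)+N+\Xi),
\end{equation}
\begin{equation}\label{eq:p2}
\sum_j[\rho(R)-\rho(R-\theta z_j)]\ge\theta\rho'(u)U+2\theta\phi(U)-\theta^2V+N\,\I\{\theta=1\}-CB .
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula, the indices with $|z_j|\le1$ contribute at least $\theta\rho'(R)U-\theta^2V$ to the left side of (\ref{eq:p2}).

Suppose that $N=0$, so that $R=u+U$. It suffices to show that
$$\rho(u+U)-\rho(u)-\rho'(u)U-\phi(U)\quad\mbox{and}\quad[\rho'(u+U)-\rho'(u)]U-2\phi(U)$$
are $O(B)$. If $|U|\ge2$, both are $O(|U|)$, and $|U|\le2\Xi$. If $|U|\le2$ and $|u|\le1$, they equal $U^2-\phi(U)$ and $2(U^2-\phi(U))$, and $0\le U^2-\phi(U)\le3\Xi$. If $|U|\le2$ and $|u|>1$, both are $O(U^2)$, and $U^2\le4\phi(U)\le4B$.

Suppose that $N\ge1$. Then $|U|$, $\phi(U)$ and $V$ are at most $\Xi$, and the small indices contribute at least $-7\Xi$ to (\ref{eq:p2}). If $N\ge2$, all remaining terms are $O(N)$, and $N\le2\Xi$. If $N=1$, let $z$ be the large term, so that $R=z+u+U$. The numbers $\rho(R)$, $\rho(R-\theta z)$, $\rho(u)$ differ from $\rho(z)$, $\rho((1-\theta)z)$, $0$ respectively by at most $18(\min(1,|u|)+|U|)\le18B$. We conclude because $1\le\rho(z)\le18$ and $\rho(z)\ge\rho((1-\theta)z)$.
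\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Lambda$ be one of $U$, $V$, $N$, $N\pm U$, $N+V$. Let $\psi$ be $2$-Lipschitz with $\psi(0)=0$, let $s_1,\ldots,s_n$ be fixed signs, and let $\eta\in(0,1)$. Put $H=m\log(ep/m)$. With probability at least $1-e^{-x}$, for all $m$-sparse $\delta$ with $\cE(\delta)\le1$ and all $l\le n$,
$$\frac1n\Big|\sum_{i\le l}s_i\big(\psi(\Lambda_i)-\E\psi(\Lambda_i)\big)\Big|\le\eta\,\cE(\delta)+C\,\frac{H+x}{\eta n}.$$
\end{lemma}

\begin{proof}
Write $\Lambda_i=\sum_jh(\delta_jX_{ij})$. Here $h$ is a signed sum of at most two of the functions $z\I\{|z|\le1\}$, $z^2\I\{|z|\le1\}$, $\I\{|z|>1\}$. These are left continuous in $|z|$ on each half-line, so all suprema below can be taken over rational points. We use symmetrization, L\'evy's maximal inequality and the contraction principle; see Lemma 6.3, Proposition 2.3 and Theorem 4.12 of Ledoux and Talagrand (1991). The last one states that
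$$\E\,\Phi\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\omega_i\psi_i(t_i)\Big|\Big)\le\E\,\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\omega_it_i\Big|\Big)$$
for independent random signs $\omega_i$, a convex increasing $\Phi$, a bounded set $\mathcal T\subset\R^n$ and $1$-Lipschitz functions $\psi_i$ vanishing at zero.

{\it Step 1: one column.} For fixed signs $\omega_i$ and $d>0$, let
$$Z_{j,d}=\sup_{a:\,D_j(a)\le d}\Big|\sum_i\omega_i\big(h(aX_{ij})-\E h(aX_{ij})\big)\Big| .$$
We claim that, for $s\ge0$ below an absolute constant,
\begin{equation}\label{eq:one}
\E\exp(sZ_{j,d})\le4\exp(64s^2nd).
\end{equation}
First let $h$ be one of the three basic functions. By parity and monotone convergence, we may restrict $a$ to $[0,a_0]$ with $D_j(a_0)\le d$. Put $y_i=a_0X_{ij}$. In each of the three cases,
$$h(aX_{ij})=\pm\,\chi_a(|y_i|)\min(1,|y_i|),$$
where the sign does not depend on $a$, the function $\chi_a$ takes values in $[0,1]$, and each set $\{\chi_a>t\}$ is an interval. Sort the rows by $|y_i|$ and write $\chi_a=\int_0^1\I\{\chi_a>t\}dt$. For new random signs $\omega'_i$, this shows that $\sup_a|\sum_i\omega_i'h(aX_{ij})|$ is at most twice the largest absolute partial sum of the variables $\pm\omega'_i\min(1,|y_i|)$. Symmetrization and L\'evy's inequality give, when $8s^2\le1$,
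$$\E\exp(sZ_{j,d})\le4\,\E\exp\Big(8s^2\sum_i\phi(y_i)\Big)\le4\exp(16s^2nd).$$
For a sum of two basic functions, (\ref{eq:one}) follows from the Cauchy--Schwarz inequality.

{\it Step 2: one energy level.} For $r>0$, let $Z_l(r)$ be the supremum of $|\sum_{i\le l}s_i(\psi(\Lambda_i)-\E\psi(\Lambda_i))|$ over the $m$-sparse $\delta$ with $\cE(\delta)\le\min(r,1)$. We claim that there are $c_1,C_1>0$, depending only on $\kappa$, such that
\begin{equation}\label{eq:mgf}
\log\E\exp(sZ_n(r))\le C_1(H+s^2nr),\qquad0\le s\le c_1 .
\end{equation}
We may assume $r\le1$. By symmetrization and contraction,
$$\E\exp(sZ_n(r))\le\E\exp\Big(8s\sup_\delta\Big|\sum_i\omega_i\Lambda_i\Big|\Big).$$
Each $\delta$ under consideration is supported in a set $J$ of size $m$. It satisfies $D_j(\delta_j)\le d_j:=k_jr/m$ for $j\in J$, with integers $k_j\ge1$ whose sum is at most $2m$. There are at most $(4ep/m)^m$ choices of $(J,k)$. Since $|\E\Lambda_i|\le r$,
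$$\sup_\delta\Big|\sum_i\omega_i\Lambda_i\Big|\le r\Big|\sum_i\omega_i\Big|+\max_{(J,k)}\sum_{j\in J}Z_{j,d_j}.$$
Given $\omega$, the variable $Z_{j,d_j}$ depends only on the $j$th column of $G$. So (\ref{eq:CDP}), (\ref{eq:one}) and $\sum_jd_j\le2r$ give
$$\E\Big[\exp\Big(8s\sum_{j\in J}Z_{j,d_j}\Big)\,\Big|\,\omega\Big]\le4^m\exp(Cs^2nr).$$
Summing over $(J,k)$ and using $\E\exp(8sr|\sum_i\omega_i|)\le2\exp(32s^2nr)$ proves (\ref{eq:mgf}).

{\it Step 3: all levels.} The sequence $\exp(sZ_l(r))$, $l\le n$, is a submartingale. Take $s=c_2\eta$ with $c_2=\min(c_1,1/(4C_1))$. Doob's inequality gives
$$P\Big(\max_lZ_l(r)>\eta nr/2\Big)\le\exp(C_1H-c_2\eta^2nr/4).$$
Let $r_*=4((C_1+1)H+x)/(c_2\eta^2n)$. For $r=2^kr_*$, $k\ge0$, the right side is at most $\exp(-x-2^k)$, and these bounds sum to less than $e^{-x}$. For a given $\delta$, use the smallest $k$ such that $\cE(\delta)\le2^kr_*$. Then $\eta r/2\le\eta\,\cE(\delta)+\eta r_*/2$, as required.
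\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Condition on $w$ and order the rows so that $|w_i|$ is nondecreasing. Let $s_i$ be the sign of $w_i$, with $s_i=1$ if $w_i=0$. Put $\Delta=(m\log(ep/m)+x+q)/n$. Apply Lemma~\ref{lem:conc}, with $x+\log7$ in place of $x$, to $s_iU_i$, $\phi(U_i)$, $V_i$, $N_i$ and the three terms of $\Xi_i$. We work on the intersection of these seven events, which does not depend on $\xi$ or $\lambda$.

Let $r_0=r(\eta)$, where $\eta$ will be chosen below. Suppose first that $r:=\cE(\delta)\le r_0$, and put $\tau=\eta r+C\Delta/\eta$. The sequences $|\rho'(w_i/\lambda)|\in[0,6]$ and $\bar w_i:=\min(1,|w_i|/\lambda)\in[0,1]$ have superlevel sets that are intervals of indices. Integrating over these sets and using Lemma~\ref{lem:pop}, we get, for every $\lambda$,
$$|P_n\rho'(w/\lambda)U|\le12\tau,\qquad P_n\bar w(\phi(U)+N)\le\kappa r\,P_n\bar w+4\tau,\qquad P_n\Xi\le4\tau .$$
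The Cauchy--Schwarz inequality gives $P_n\bar w\le\sqrt{\nu_0}+q/n$. Replacing $w$ by $\xi$ in the first two averages changes at most $q$ terms, the $i$th by at most $C(1+\Xi_i)$. So it changes these averages by at most $C(q/n+P_n\Xi)$.

We now average Lemma~\ref{lem:point} over the rows, with $u=\xi_i/\lambda$. Let $\Gamma_\theta$ be the sum in (\ref{eq:desc}), and put $\varpi=C(\eta+\sqrt{\nu_0})r+C\Delta/\eta$. With Lemma~\ref{lem:pop} we obtain
$$\kappa^{-1}\E V+\E N-\varpi\le F(\delta)\le Cr+\varpi,\qquad \Gamma_\theta\ge(2\theta/\kappa-\theta^2)\,\E V+\I\{\theta=1\}\,\E N-\varpi .$$
In particular $\Gamma_{1/\kappa}\ge\kappa^{-2}\E V-\varpi$ and $\Gamma_1\ge\E N-\E V-\varpi$. Since $\E V+\E N=r$,
$$\max(\Gamma_{1/\kappa},\Gamma_1)\ge\frac{2\kappa^2\Gamma_{1/\kappa}+\Gamma_1}{2\kappa^2+1}\ge\frac r{3\kappa^2}-\varpi .$$
Also $|\widehat\cE(\delta)-r|\le2\tau$. Choose $\eta\le1/4$ and $\nu_0$ so small that $C(\eta+\sqrt{\nu_0})\le1/(6\kappa^2)$. This fixes $r_0$, and it proves all the claims for $\cE(\delta)\le r_0$ when $A$ is large enough.

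Suppose now that $\cE(\delta)>r_0$. By continuity there is $t\in(0,1)$ with $\cE(t\delta)=r_0$. Then $\widehat\cE(\delta)\ge\widehat\cE(t\delta)\ge r_0/2-C\Delta$. On the same event, (\ref{eq:p1}) with $u=0$ gives
$$P_n\rho(X\delta)\ge P_n\rho(tX\delta)\ge r_0/(2\kappa)-C\Delta .$$
By (\ref{eq:tri}), $F(\delta)\ge P_n\rho(X\delta)/36-2\nu_0$. We decrease $\nu_0$ so that $\nu_0\le r_0/(288\kappa)$. Then $F(\delta)\ge r_0/(144\kappa)-C\Delta$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:thm1}

Let $A,r_0,\nu_0$ be given by Proposition~\ref{prop:key}; they do not depend on $m$. Put $\nu_1=\nu_0/72$ and $K=116A^3$. Choose the integer $M$ so that
$$(1+M/2)^{-1/A^2}\le1/(128A^2).$$
Apply the proposition with $m=\min(p,(M+2)S)$ and $w_i=\eps_{2i}-\eps_{2i-1}$. Then $\zeta\le(M+2)A(S\log(ep/S)+x+q)/n$. Choose $c$ in (\ref{eq:size}) so small that
\begin{equation}\label{eq:small}
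16A^2K\zeta\le r_0,\qquad(2AK+1)\zeta\le\nu_1/2,\qquad36c\le\nu_1/4 .
\end{equation}
The rest of the proof is deterministic, on the event of the proposition. The vector $\xi=Y-X\beta$ differs from $w$ in at most $q$ entries. We call $\lambda$ {\it admissible} if $L_\lambda(\beta)=P_n\rho(\xi/\lambda)\le\nu_0$. For $\delta=(\beta-b)/\lambda$ we have $F(\delta)=L_\lambda(b)-L_\lambda(\beta)$.

{\it Step 1: one sweep.} Let $\lambda$ be admissible and let $b$ be $S$-sparse with $\cE((\beta-b)/\lambda)\le4K\zeta$. We show that a sweep returns $b'$ with $\cE((\beta-b')/\lambda)\le K\zeta$.

Let $b^k$ be the vector after $k$ coordinate updates. Put $\delta^k=(\beta-b^k)/\lambda$, $E_k=\cE(\delta^k)$ and $F_k=F(\delta^k)$. The vector $\delta^k$ is $(2S+k)$-sparse. The loss does not increase, so (\ref{eq:low}), (\ref{eq:up}) and (\ref{eq:small}) give
$$\min(E_k,r_0)\le A(F_k+\zeta)\le A^2E_0+2A\zeta<r_0 .$$
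Hence $E_k<r_0$ and $(F_k-\zeta)/A\le E_k\le A(F_k+\zeta)$. Each term of the sum in (\ref{eq:desc}) is the gain of an available coordinate update. Therefore
$$F_k-F_{k+1}\ge\frac{(E_k/A-\zeta)_+}{2S+k}\ge\frac{(F_k-2A^2\zeta)_+}{A^2(2S+k)}.$$
Since $\sum_{k<MS}(2S+k)^{-1}\ge\log(1+M/2)$, iteration gives
$$(F_{MS}-2A^2\zeta)_+\le(1+M/2)^{-1/A^2}AE_0,\qquad\mbox{hence}\qquad E_{MS}\le E_0/128+3A^3\zeta .$$
Because $\beta$ is $S$-sparse, the thresholding rule ensures that
$$\widehat\cE\big((b^{MS}-b')/\lambda\big)\le\sum_{j\notin\cI}\widehat D_j(b^{MS}_j/\lambda)\le\widehat\cE(\delta^{MS}).$$
Put $\delta'=(\beta-b')/\lambda$. Subadditivity gives $\widehat\cE(\delta')\le4\widehat\cE(\delta^{MS})$. By (\ref{eq:low}) and (\ref{eq:up}),
$$\min(\cE(\delta'),r_0)\le16E_{MS}+10\zeta\le E_0/8+58A^3\zeta\le K\zeta<r_0 .$$

{\it Step 2: all visited scales are admissible.} Suppose that $\lambda$ is admissible and that $L_\lambda(b)\le\nu_1$ for some $S$-sparse $b$. By (\ref{eq:low}), $L_\lambda(\beta)\le\nu_1+\zeta\le2\nu_1$. Thus $L_{\lambda/2}(\beta)\le8\nu_1\le\nu_0$, and $\lambda/2$ is admissible.

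For $\lambda\ge\lambda_0$ we have $L_\lambda(0)\le1/n\le\zeta\le\nu_1$. The scale $2^k\lambda_0$ is admissible for large $k$, so downward induction shows that $\lambda_0$ is admissible. LASH halves the scale only when $L_\lambda(b)\le\nu_1$, so all later scales are admissible too.

{\it Step 3: conclusion.} At the start, $F(\beta/\lambda_0)\le L_{\lambda_0}(0)\le\zeta$, so (\ref{eq:low}) gives $\cE(\beta/\lambda_0)\le2A\zeta\le K\zeta$. Halving the scale multiplies the energy by at most four. By Step 1 and induction,
\begin{equation}\label{eq:final}
\cE\big((\beta-\widehat\beta)/\widehat\lambda\big)\le K\zeta .
\end{equation}
Let $\sigma$ satisfy (\ref{eq:noise}) and put $C_2=4/\sqrt{\nu_1}$. All but at most $cn+q\le2cn$ rows have $|\xi_i|\le2\sigma$. Hence
\begin{equation}\label{eq:level}
L_\lambda(\beta)\le36c+4\sigma^2/\lambda^2\le\nu_1/2\qquad\mbox{for }\lambda\ge C_2\sigma .
\end{equation}
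Suppose that $\widehat\lambda>C_2\sigma$. Then $\widehat\lambda>\lambda_{\min}$, and (\ref{eq:up}), (\ref{eq:final}) and (\ref{eq:level}) give $L_{\widehat\lambda}(\widehat\beta)\le\nu_1/2+(AK+1)\zeta\le\nu_1$. So LASH would not have stopped. Therefore $\widehat\lambda\le C_2\sigma$ and $\cE((\widehat\beta-\beta)/\sigma)\le C_2^2K\zeta$, which is (\ref{eq:main}). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling we take $\sigma=1$.

(i) Put $d=x/(8n)$. Since $D_j$ is continuous and tends to $P(X_{1j}\ne0)$ at infinity, there is $a$ with $D_j(a)=d$. By Fubini's theorem there is $t$ with $\E\phi(a(X^\circ_{1j}-t))\le d$. We compare the regression functions $0$ and $a(X^\circ_{ij}-t)$. The Hellinger affinity between $N(0,1)$ and $N(u,1)$ is $e^{-u^2/8}\ge1-\phi(u)$. The affinity between the two laws of the sample is thus at least $(1-d)^{2n}\ge e^{-4nd}$. The two error probabilities of any test sum to at least half the squared affinity, hence to at least $e^{-x}/2$. By subadditivity of $\sqrt\cE$, no vector is within energy less than $d/4$ of both coefficient vectors. This proves (i).

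(ii) The tail condition forces each $D_j$ to take every value in $[0,1/L]$, because $\E\log(1+a^2X_{1j}^2)\to\infty$ as $a\to\infty$. For $c'\le1/L$ we can therefore choose $a_j$ with $D_j(a_j)=\mu$. By Lemma 4.10 of Massart (2007), when $p\ge4S$ there is a family $\cJ$ of subsets of $\{1,\ldots,p\}$ of size $S$, whose pairwise symmetric differences have more than $S/2$ elements, and such that
$$\log\#\cJ\ge0.233\,S\log(p/S)\ge S\log(ep/S)/10 .$$
For $J\in\cJ$, put $\beta^J_j=a_j\I\{j\in J\}$. For any real numbers $z_j$,
$$\log\Big(1+\Big(\sum_jz_j\Big)^2\Big)\le U^2+4\sum_j\log(1+z_j^2).$$
This is clear if $N=0$. If $N\ge1$, the left side is at most $2|U|+2\sum_{|z_j|>1}\log(1+z_j^2)$, and $2|U|\le U^2+1\le U^2+2\log2$. Lemma~\ref{lem:pop} and the tail condition now give $\E\log(1+(X_1\beta^J)^2)\le(\kappa+4L)S\mu$. By Fubini's theorem, there is an intercept $\beta_0^J$ for which $\E\log(1+(\beta_0^J+X_1^\circ\beta^J)^2)$ satisfies the same bound.

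The standard Cauchy density $g$ satisfies $\int g(y-u)^2/g(y)\,dy=1+u^2/2$. By Jensen's inequality, the Kullback divergence of a shift by $u$ is at most $\log(1+u^2)$. The divergence from the model $(\beta^J_0,\beta^J)$ to the model with zero regression function is thus at most $2n(\kappa+4L)S\mu$. For small $c'$, both this number and $\log2$ are at most $\frac14\log\#\cJ$. By Fano's inequality, every estimator of $J$ fails with probability at least $1/2$ for some $J\in\cJ$.

For $J\ne J'$ we have $\cE(\beta^J-\beta^{J'})>S\mu/2$. So $J$ is identified by any vector within energy less than $S\mu/8$ of $\beta^J$, and by any set with $FP+FN\le S/4$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

We keep the notation of Section~\ref{sec:thm1} and work on the events of Proposition~\ref{prop:key} for both samples. For an isolated $j$, let
$$w^{(j)}=Y'-X'\widehat\beta-(\beta_j-\widehat\beta_j)X'_{\bullet j}=(Y'-X'\beta)+\sum_{l\ne j}(\beta_l-\widehat\beta_l)X'_{\bullet l}.$$
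This vector is independent of the column $X'_{\bullet j}$. We apply Proposition~\ref{prop:key} to this single column, with noise $w^{(j)}$, $q=0$, and $x+\log p$ in place of $x$. The corresponding value of $\zeta$ is $\zeta_1=A(1+x+\log p)/n$. Since $1+\log p\le m\log(ep/m)$, we have $\zeta_1\le\zeta$, and so $2A\zeta_1<r_0$. All these events hold together with probability at least $1-3e^{-x}$.

For $\lambda\ge\widehat\lambda$, (\ref{eq:final}) gives $\cE((\beta-\widehat\beta)/\lambda)\le K\zeta$. If moreover $\lambda\ge C_2\sigma$, then (\ref{eq:level}) and (\ref{eq:up}) for the second sample give $L'_\lambda(\widehat\beta)\le\nu_1$. Since $\widehat\lambda\le C_2\sigma$, it follows that $\widetilde\lambda\le2C_2\sigma$. By (\ref{eq:tri}), the second bound in (\ref{eq:up}), and (\ref{eq:small}),
$$P_n\rho(w^{(j)}/\widetilde\lambda)\le36\big[L'_{\widetilde\lambda}(\widehat\beta)+(2K+1)\zeta\big]\le72\nu_1=\nu_0 .$$
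Proposition~\ref{prop:key} is uniform in the scale, so it applies at $\widetilde\lambda$. It gives, for all $a$,
$$\ell_j(a)-\ell_j(\beta_j)\ge A^{-1}\min\big\{D_j((\beta_j-a)/\widetilde\lambda),r_0\big\}-\zeta_1 .$$
If $\beta_j=0$, this yields $\ell_j(0)-\ell_j(\widetilde\beta_j)\le\zeta_1$, so $j\notin\widetilde\cI$. If $D_j(\beta_j/\widetilde\lambda)>2A\zeta_1$, it yields $\ell_j(0)-\ell_j(\widetilde\beta_j)\ge\ell_j(0)-\ell_j(\beta_j)>\zeta_1$, so $j\in\widetilde\cI$. Taking $a=\widetilde\beta_j$ gives $D_j((\beta_j-\widetilde\beta_j)/\widetilde\lambda)\le A\zeta_1$. Finally, $D_j(a/\sigma)\le4C_2^2D_j(a/\widetilde\lambda)$ for all $a$, so the three claims hold with $C'=17A^2C_2^2$. \qed

\vspace{0.5cm}
\noindent{\Large\bf References}

{\small
\begin{description}
\item[\rm Berinde, R. and Indyk, P.] (2009). Sequential sparse matching pursuit. {\it 47th Allerton Conference on Communication, Control, and Computing}.
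\item[\rm Blake, A. and Zisserman, A.] (1987). {\it Visual Reconstruction}. MIT Press.
\item[\rm Cai, T. T. and Zhang, L.] (2018). High-dimensional Gaussian copula regression: adaptive estimation and statistical inference. {\it Statistica Sinica}, {\bf 28}, pp 963--993.
\item[\rm Chen, W.-K., Dafnis, N. and Paouris, G.] (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Advances in Mathematics}, {\bf 280}, pp 643--689.
\item[\rm Davis, R. A., Knight, K. and Liu, J.] (1992). M-estimation for autoregressions with infinite variance. {\it Stochastic Processes and their Applications}, {\bf 40}, pp 145--180.
\item[\rm Davis, R. A. and Wu, W.] (1997). M-estimation for linear regression with infinite variance. {\it Probability and Mathematical Statistics}, {\bf 17}, pp 1--20.
\item[\rm Fan, J., Wang, W. and Zhu, Z.] (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. {\it The Annals of Statistics}, {\bf 49}, pp 1239--1266.
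\item[\rm Hampel, F. R.] (1974). The influence curve and its role in robust estimation. {\it Journal of the American Statistical Association}, {\bf 69}, pp 383--393.
\item[\rm Lecu\'e, G. and Mendelson, S.] (2017). Sparse recovery under weak moment assumptions. {\it Journal of the European Mathematical Society}, {\bf 19}, pp 881--904.
\item[\rm Ledoux, M. and Talagrand, M.] (1991). {\it Probability in Banach Spaces}. Springer.
\item[\rm Li, P. and Zhang, C.-H.] (2013). Exact sparse recovery with L0 projections. {\it Proceedings of the 19th ACM SIGKDD Conference}.
\item[\rm Liu, C.-H. and Novikov, G.] (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.
\item[\rm Liu, H., Lafferty, J. and Wasserman, L.] (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. {\it Journal of Machine Learning Research}, {\bf 10}, pp 2295--2328.
\item[\rm Massart, P.] (2007). {\it Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics, {\bf 1896}. Springer.
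\item[\rm Mendelson, S.] (2018). Column normalization of a random measurement matrix. {\it Electronic Communications in Probability}, {\bf 23}. arXiv:1702.06278.
\item[\rm Mougeot, M., Picard, D. and Tribouley, K.] (2011). A new selection method for high-dimensionial instrumental setting: application to the Growth Rate convergence hypothesis. arXiv:1103.3967.
\item[\rm Ndaoud, M. and Tsybakov, A. B.] (2020). Optimal variable selection and adaptive noisy compressed sensing. {\it IEEE Transactions on Information Theory}, {\bf 66}, pp 2517--2532.
\item[\rm Nelson, E.] (1973). The free Markoff field. {\it Journal of Functional Analysis}, {\bf 12}, pp 211--227.
\item[\rm Oliveira, R. I.] (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probability Theory and Related Fields}, {\bf 166}, pp 1175--1194.
\item[\rm Raskutti, G., Wainwright, M. J. and Yu, B.] (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. {\it IEEE Transactions on Information Theory}, {\bf 57}, pp 6976--6994.
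\item[\rm Zhou, K., Zhang, X., Zhang, W. and Wang, D.] (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
\end{description}}

\end{document}
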